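\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\pa}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\Gc}{\Gamma_{\rm c}}
\newcommand{\Gf}{\Gamma_{\rm f}}
\newcommand{\Gr}{\Gamma_{\rm r}}
\newcommand{\Ol}{\Omega_{\rm l}}
\newcommand{\Os}{\Omega_{\rm s}}
\newcommand{\qc}{q_{\rm c}}
\newcommand{\qf}{q_{\rm f}}
\newcommand{\pc}{p_{\rm c}}
\newcommand{\hr}{h_{\rm r}}
\newcommand{\Er}{E_{\rm r}}
\newcommand{\sr}{s_{\rm r}}
\newcommand{\al}{\alpha_{\rm l}}
\newcommand{\as}{\alpha_{\rm s}}

\title{A Necessary and Sufficient Condition for Holding the Interface of the Multidimensional Stefan Problem against Heat Loss}
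\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which liquid-solid interfaces a heater can hold against an unknown heat loss in two or more space dimensions. The model is the two-phase Stefan problem in enthalpy form on a smooth bounded domain. A smooth target interface separates the heated part of the boundary from the part that loses heat. Both fluxes are nonnegative and may vary in space and time. The answer is a condition on harmonic functions which involves the geometry alone. If it holds, a dynamic state feedback gives an $L^1$ estimate of input-to-state stability (ISS) type, for every initial state whose energy does not exceed that of the target. The gain from the total rate of heat loss is linear, and the accumulated loss may be infinite. The effect of the initial error decays exponentially in the smaller of the elapsed time and the heat lost; decay in time alone is impossible. For a small loss and suitably small initial errors, the front also stays uniformly close to the target. If the condition fails, a constant loss pattern misplaces a fixed volume of material at arbitrarily late times, however small its amplitude and whatever nonnegative control is applied. In a laterally periodic slab of thickness $L$, a flat interface at distance $\sr$ from the heater satisfies the condition exactly when $\sr\le L/2$.
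\end{abstract}

\section{Introduction}

In casting, crystal growth and latent heat storage, a melting front has to be kept at a prescribed place while heat leaks out through the solid. The leak is rarely known, and it is rarely uniform over the cold surface. The standard model of the front is the Stefan problem \cite{Visintin}.

Feedback control of this model is well developed in one space dimension. An enthalpy-based law was proposed in \cite{Petrus}. Backstepping gave exponential stabilization with a nonnegative heat input, for one phase in \cite{KDK} and for two phases in \cite{KK20}. Later designs treat actuator dynamics and safety constraints \cite{KKsafe}, and trajectory tracking \cite{KK26}.

Robustness to a disturbance is usually expressed by ISS \cite{Sontag,KKbook}. For the Stefan problem this question was raised by Koga, Karafyllis and Krstic \cite{KKK}, whose paper is our starting point; see also \cite{KKK21}. They study the one-dimensional law $\qc=-c(E-\Er)$, where $E$ is the internal energy and $\Er$ its desired value. They show that the closed loop coincides with an open loop driven by the filtered heat loss, and they derive ISS estimates for losses with a finite time integral. In one dimension the energy determines the equilibrium, so regulating this one number is enough.

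In higher dimensions every arrangement of liquid and solid at the melting temperature is an equilibrium, and the energy says nothing about the shape of the front. The results we know in this setting address other questions. They include optimal control on a finite horizon \cite{Hinze}, local controllability in the presence of surface tension \cite{GM}, and the large-time behavior of uncontrolled solutions \cite{DK,HNS}. Paiano and Velichkov \cite{PV} recently proved a stability estimate for the free boundaries of weak solutions in any dimension, with zero temperature on the boundary. None of these works says whether a front can be held for all time against a persistent, nonuniform and unknown loss.

The present paper answers this question for nonnegative, spatially distributed fluxes on smooth domains. We call a target interface \emph{balanced} if every constant loss pattern can be offset by some nonnegative heating in a steady state that has this interface. This is a linear and static condition, and it contains no material constant. It turns out to decide the nonlinear dynamic problem.
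\begin{itemize}
\item If the target is balanced, the law of \cite{KKK} plus a term of zero mean gives a global ISS-type estimate in $L^1$ with a linear gain (Theorem~\ref{thm:iss}). The initial energy must not exceed that of the target, and the initial error decays only as heat is lost, which is unavoidable. No smoothness of the front is assumed.
\item If the loss and the initial errors are of size $\ep$, in the sense of Theorem~\ref{thm:valid}, this closed loop keeps the front within $O(\ep^{1/(n+1)})$ of the target for all time in dimension $n$.
\item If the target is not balanced, no nonnegative control achieves a gain that vanishes with the amplitude of the loss, even if the loss is known in advance (Theorem~\ref{thm:fail}).
\end{itemize}
In a slab the dividing line is the midplane, and in a spherical shell heated from inside it is the geometric mean of the radii. In one dimension every target is balanced, so the obstruction cannot be seen there.

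The main difficulty is that the restoring force on the shape of the front is proportional to the heat loss itself, which may be arbitrarily small and irregular in time. We construct a trajectory which solves the closed loop up to an error quadratic in the loss. We then show that the true solution approaches it at a rate linear in the loss. The ratio of the two gives the gain. Several ingredients are borrowed. The passage from closed loop to open loop is from \cite{KKK}. The $H^{-1}$ and $L^1$ contraction properties are classical \cite{Brezis,Damlamian,Vazquez}. The change of variables is of the kind introduced by Hanzawa \cite{Hanzawa}, and testing free boundary flows against harmonic functions goes back at least to Richardson \cite{Richardson}.

Section~\ref{sec:model} states the model and the balance condition, and Section~\ref{sec:open} collects open-loop estimates. Sections~\ref{sec:iss}, \ref{sec:valid} and \ref{sec:fail} prove the three theorems. Section~\ref{sec:ex} works out the condition in particular geometries, and Section~\ref{sec:concl} concludes.

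\section{Description of the Physical Process}\label{sec:model}

Let $n\ge2$ and $\mathbb T=\mathbb R/W\mathbb Z$. The material fills a bounded connected smooth domain $\Omega$ in $\mathbb R^n$ or in $\mathbb R\times\mathbb T^{n-1}$. Its boundary is the disjoint union of two nonempty compact hypersurfaces, the heater $\Gc$ and the cold surface $\Gf$. The target is a smooth compact connected hypersurface $\Gr\subset\Omega$. It splits $\Omega$ into two domains $\Ol$ and $\Os$, with $\pa\Ol=\Gc\cup\Gr$ and $\pa\Os=\Gr\cup\Gf$. Let $d$ be the signed distance to $\Gr$, positive in $\Os$. We fix $d_0\le1$ such that the collar $N=\{|d|\le d_0\}$ stays away from $\pa\Omega$ and $d$ is smooth near $N$.

All heat quantities are divided by the latent heat $\gamma$ per unit volume. Let $h$ be the enthalpy, and let $\theta=k(T-T_{\rm m})/\gamma$, where $T$ is the temperature, $T_{\rm m}$ the melting temperature and $k$ the conductivity of the phase. With diffusivities $\al,\as>0$ and outward normal $\nu$, the model is
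\begin{align}
h_t&=\Delta\theta,\qquad \theta=\Phi(h):=\al(h-1)_+-\as h_- \quad\text{in }\Omega,\label{pde}\\
\pa_\nu\theta&=\qc\ \text{ on }\Gc,\qquad \pa_\nu\theta=-\qf\ \text{ on }\Gf,\qquad h(0)=h_0.\label{bc}
\end{align}
Here $x_\pm=\max\{\pm x,0\}$. The liquid is $\{h\ge1\}$ and the solid is $\{h\le0\}$. Along a smooth front, \eqref{pde} says that the normal velocity is $|\nabla\theta_{\rm l}|-|\nabla\theta_{\rm s}|$, so this is the two-phase model of \cite{KKK} in $n$ dimensions. We write
\[
h=\chi+\beta(\theta),\qquad \chi=\min\{h_+,1\},\qquad \beta(\theta)=\theta_+/\al-\theta_-/\as ,
\]
where $\chi$ is the liquid fraction. The symbol $\|\cdot\|_1$ denotes the $L^1$ norm of a function or the total variation of a measure, and $\|\cdot\|_*$ is the norm of $H^1(\Omega)^*$.

The desired state is $\hr=\mathbf 1_{\Ol}$. The misplaced volume and the total error are
\[
D(t)=\|\chi(t)-\hr\|_1,\qquad \Psi(t)=\|h(t)-\hr\|_1=D(t)+\|\beta(\theta(t))\|_1 .
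\]
For a front $x=s(y,t)$ in a slab, $D(t)=\int|s(y,t)-\sr|\,dy$. We also set
\[
E(t)=\int_\Omega h(t),\quad \Er=|\Ol|,\quad m(t)=\int_{\Gf}\qf(t),\quad Q(t)=\int_0^tm,\quad \bar m(t)=\operatorname*{ess\,sup}_{[0,t]}m .
\]

\begin{assum}\label{as:data}
$h_0\in L^2(\Omega)$, $\qc\in L^2_{\rm loc}([0,\infty);L^2(\Gc))$ and $\qf\in L^\infty_{\rm loc}([0,\infty);L^2(\Gf))$. Both fluxes are nonnegative.
\end{assum}

This assumption is in force throughout. The positive results also use the setpoint restriction of \cite{KKK}, here with equality allowed.

\begin{assum}\label{as:set}
$E(0)\le\Er$.
\end{assum}

For a smooth function $q$ on $\Gf$ and a finite measure $\mu$ on $\Gc$, consider the Neumann problem
\begin{equation}\label{neu}
\Delta H=0\ \text{ in }\Omega,\qquad \pa_\nu H=\mu\ \text{ on }\Gc,\qquad \pa_\nu H=-q\ \text{ on }\Gf .
\end{equation}
A solution is an $H\in L^1(\Omega)$ with $-\int_\Omega H\Delta\varphi=\int_{\Gc}\varphi\,d\mu-\int_{\Gf}\varphi q$ for all $\varphi\in C^\infty(\overline\Omega)$ such that $\pa_\nu\varphi=0$. It is smooth in $\Omega\cup\Gf$.

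\begin{defn}\label{def:bal}
The target $\Gr$ is \emph{balanced} if for every smooth $q\ge0$ there is a measure $\mu\ge0$ such that \eqref{neu} has a solution vanishing on $\Gr$.
\end{defn}

\section{Open-Loop System and Analysis}\label{sec:open}

Unless stated otherwise, $C$ denotes constants that depend only on the geometry, on $\al$ and $\as$, and on the control gain $c$ introduced below.

\subsection{Weak solutions}

A weak solution with source $F\in L^2_{\rm loc}([0,\infty);H^1(\Omega)^*)$ is a function $h$, weakly continuous in $L^2(\Omega)$, such that $\theta=\Phi(h)\in L^2_{\rm loc}([0,\infty);H^1(\Omega))$ and
\[
\langle h_t,\varphi\rangle+\int_\Omega\nabla\theta\cdot\nabla\varphi=\langle F,\varphi\rangle\qquad\text{for all }\varphi\in H^1(\Omega).
\]
Problem \eqref{pde}--\eqref{bc} corresponds to $F=\qc-\qf$, with the fluxes read as surface measures. The following facts are classical \cite{Brezis,Damlamian,Visintin,Vazquez}.

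\begin{lem}\label{lem:weak}
For every $h_0\in L^2(\Omega)$ and every $F$ there is a unique weak solution. Given two solutions, put $z=h_1-h_2$, $\vartheta=\theta_1-\theta_2$ and $f=F_1-F_2$.

(a) Let $\bar z$ be the mean of $z$, and let $w$ solve $-\Delta w=z-\bar z$, $\pa_\nu w=0$, $\int w=0$. Then
\begin{equation}\label{hm1}
\frac12\frac{d}{dt}\|\nabla w\|_2^2=-\int_\Omega z\vartheta+\bar z\int_\Omega\vartheta+\langle f,w\rangle .
\end{equation}
Moreover, with $\alpha^*=\max\{\al,\as\}$,
\begin{equation}\label{mono}
z\vartheta\ge|\chi_1-\chi_2|\,|\theta_2|+\vartheta^2/\alpha^* .
\end{equation}

(b) Suppose that $f$ is a measure and $\|f\|_1$ is locally integrable in time. For smooth $\zeta\ge0$ with $\pa_\nu\zeta=0$ and for $t_1\le t_2$,
\begin{equation}\label{kato}
\Big[\int_\Omega z_+\zeta\Big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\Big(\int_\Omega\vartheta_+\Delta\zeta+\int_{\overline\Omega}\zeta\,df_+\Big)dt .
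\end{equation}
In particular the comparison principle holds, and $\|z(t_2)\|_1\le\|z(t_1)\|_1+\int_{t_1}^{t_2}\|f\|_1$.
\end{lem}

Identity \eqref{hm1} is obtained by testing with $w$. Inequality \eqref{mono} holds because $\chi_1<\chi_2$ forces $\theta_1\le0\le\theta_2$, and symmetrically. Inequality \eqref{kato} is Kato's inequality, usually stated for sources that are functions. To reach measures, apply the Neumann resolvent $(I-\eta\Delta)^{-1}$ to both sources and let $\eta\to0$. By \eqref{hm1} and \eqref{mono}, the enthalpies converge in $H^1(\Omega)^*$ locally uniformly in time, and the temperatures converge in $L^2$. This is enough to pass to the limit.

\begin{lem}\label{lem:maj}
For $t\ge t_1$ we have $\theta_+(t)\le v(t)$, where $v_t=\al\Delta v$ in $\Omega$, $\pa_\nu v=\qc$ on $\Gc$, $\pa_\nu v=0$ on $\Gf$, and $v(t_1)=\theta_+(t_1)$. Moreover,
\begin{equation}\label{supb}
\sup_{\Os}\theta_+(t+1)\le C\Big(\|\theta_+(t)\|_1+\int_t^{t+1}\|\qc\|_1\Big).
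\end{equation}
If $|\{\theta(t+1)\le0\}|\ge v_0>0$, then for some $\sigma=\sigma(v_0)\in(0,1)$,
\begin{equation}\label{rec}
\|\theta_+(t+1)\|_1\le(1-\sigma)\|\theta_+(t)\|_1+\al\int_t^{t+1}\|\qc\|_1 .
\end{equation}
The same holds for $-\theta$, with $\as$, $\Ol$ and $\qf$ in place of $\al$, $\Os$ and $\qc$.
\end{lem}

\begin{proof}
Since $v\ge0$, the function $1+v/\al$ is a weak solution with source $\qc$. Comparison gives $\theta_+\le v$. Take $t_1=t$ and split $v(t+1)=v_1+v_2$ into the contributions of the initial value and of the flux.

The Neumann heat kernel at time $1$ is bounded above and below by positive constants. So $v_1$ is pointwise comparable to $\|v_1\|_1=\|\theta_+(t)\|_1$. The kernel is also bounded on $\Os\times\Gc$ for all times, which proves \eqref{supb}. Finally, $\|v_2\|_1=\al\int_t^{t+1}\|\qc\|_1$, and $\theta_+(t+1)$ vanishes on a set that carries a fixed fraction of $\|v_1\|_1$. This proves \eqref{rec}.
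\end{proof}

\begin{lem}\label{lem:relax}
For every $\eta>0$ there are $T_\eta$ and $C_\eta$ such that every solution with zero source satisfies
\[
\|h(T_\eta)-\bar h_0\|_1\le\eta\|h_0\|_1+C_\eta,
\]
where $\bar h_0$ is the mean of $h_0$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:maj} gives $\|h(1)\|_\infty\le1+C\|h_0\|_1$. Apply Lemma~\ref{lem:weak}(a) to $h$ and the constant solution $\bar h_0$. Then $\int_1^T\|\vartheta\|_2^2\le C(1+\|h_0\|_1)^2$. Since $|z|\le1+C|\vartheta|$, at some time in $[1,T]$ we have $\|z\|_1\le|\Omega|+C(1+\|h_0\|_1)(T-1)^{-1/2}$. The norm $\|z\|_1$ is nonincreasing, so it suffices to take $T$ large.
\end{proof}

\subsection{Heat kernels and the reflection operator}

Let $y\in\pa\Omega$, and let $\Omega_i$, $i\in\{{\rm l},{\rm s}\}$, be the phase adjacent to $y$. Let $G(t,x,y)$ be the kernel of $\pa_t-\alpha_i\Delta$ in $\Omega_i$, with the Dirichlet condition on $\Gr$ and the Neumann condition on $\pa\Omega$. For all sufficiently small $\kappa>0$,
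\begin{align}
\|G(t,\cdot,y)\|_1+\|G(t,\cdot,y)\|_{C^3(N\cap\overline\Omega_i)}&\le Ce^{-2\kappa t}&&(t>0),\label{Gup}\\
G(t,x,y)&\ge C^{-1}|d(x)|&&(\tfrac12\le t\le3,\ x\in\Omega_i).\label{Glow}
\end{align}
The $L^1$ bound holds because the first eigenvalue is positive. The $C^3$ bound follows from it by local parabolic estimates \cite{Lieberman}, since $y$ stays away from $N$. The lower bound follows from the strong maximum principle, Hopf's lemma and compactness. For $\omega\in\Gr$, define
\[
K(t,\omega,y)=\alpha_i\int_t^\infty|\nabla_xG(\tau,\omega,y)|\,d\tau,\qquad P(\omega,y)=K(0,\omega,y).
\]
Conservation of heat gives $\int_{\Gr}K(t,\omega,y)\,d\omega=\|G(t,\cdot,y)\|_1$.

The function $P$ is the Poisson kernel of the mixed problem, and it is smooth and positive on $\Gr\times\pa\Omega$. That is, let $\phi\in C^\infty(\Gr)$, and let $\phi^*$ be its extension which is harmonic in $\Ol$ and in $\Os$ and has $\pa_\nu\phi^*=0$ on $\pa\Omega$. Then $\phi^*(y)=\int_{\Gr}P(\omega,y)\phi(\omega)\,d\omega$. For a measure $\mu$ on $\pa\Omega$ we put
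\[
B\mu(\omega)=\int_{\pa\Omega}P(\omega,y)\,d\mu(y).
\]
This is the steady flux that $\mu$ produces on $\Gr$. It has the same total mass as $\mu$.

\begin{lem}\label{lem:R}
Given a smooth $q$, at most one signed measure $\mu$ makes a solution of \eqref{neu} vanish on $\Gr$. If $\Gr$ is balanced, the map $q\mapsto\mu$ extends to a linear operator $R$ from $L^1(\Gf)$ to measures on $\Gc$. This operator preserves positivity and total mass, and
\begin{equation}\label{BR}
\|Rq\|_1\le\|q\|_1,\qquad BRq=Bq .
\end{equation}
\end{lem}

\begin{proof}
If $q=0$ and $H=0$ on $\Gr$, then $H=0$ in $\Os$. By analyticity $H=0$ in $\Omega$, so $\mu=0$. This proves uniqueness.

Suppose that $\Gr$ is balanced. Every smooth $q$ is a difference of nonnegative smooth functions, so $R$ is defined, linear and positive on smooth functions. The test function $\varphi=1$ shows that it preserves mass. From $\pm q\le(q^2+\eta^2)^{1/2}$ and $\eta\to0$ we get $\|Rq\|_1\le\|q\|_1$.

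Since $H$ is smooth near $\Gr$, we may use $\phi^*$ as a test function, after mollifying it near $\Gr$. The measure $\Delta\phi^*$ is carried by $\Gr$, where $H=0$. Hence $\int_{\Gr}\phi\,(B\mu-Bq)=0$ for all $\phi$. All these properties extend to $L^1(\Gf)$ by density.
\end{proof}

\section{ISS for a Balanced Target}\label{sec:iss}

Fix any gain $c>0$. The controller first estimates the heat loss from the state. For $\varphi\in C^\infty(\Gf)$, let $\tilde\varphi$ be a smooth extension with $\pa_\nu\tilde\varphi=0$, supported in a thin layer along $\Gf$. Define $p(t)$ on $\Gf$ by the disturbance observer
\begin{equation}\label{obs}
\int_{\Gf}p(t)\varphi=-c\int_\Omega(h(t)-h_0)\tilde\varphi+c\int_0^t\Big(\int_\Omega\theta\Delta\tilde\varphi-\int_{\Gf}p\varphi\Big)d\tau .
\end{equation}
In general $Rp$ is only a measure, so we smooth it. Let $S_\delta$ spread each point mass on $\Gc$ uniformly over the part of $\Gc$ within distance $\delta$ of that point. With $\delta(t)=e^{-t}$, the control law is
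\begin{equation}\label{law}
\qc=-\frac{c}{|\Gc|}\big(E(t)-\Er\big)+\Big(\pc-\frac1{|\Gc|}\int_{\Gc}\pc\Big),\qquad \pc=S_{\delta(t)}Rp .
\end{equation}
The first term is the law of \cite{KKK}. The second has zero mean and only redistributes the heat over $\Gc$. If $R$ is bounded in $L^2$, as it is in a slab, one may omit $S_\delta$ and take $\delta=0$ below.

\begin{thm}\label{thm:iss}
Let $\Gr$ be balanced, and let Assumption~\ref{as:set} hold. The closed loop \eqref{pde}, \eqref{bc}, \eqref{obs}, \eqref{law} has a unique global weak solution, and $\qc\ge0$. There are $M_1,M_2,\lambda>0$, depending only on the geometry, $\al$, $\as$ and $c$, such that for all $t\ge0$,
\begin{equation}\label{iss}
\Psi(t)\le M_1\Big(\Psi(0)+\sqrt{\Psi(0)}\Big)e^{-\lambda\min\{t,\,Q(t)\}}+M_2\,\bar m(t).
\end{equation}
\end{thm}

\begin{remark}\label{rem:clock}
If $m$ is bounded below by a positive constant, the first term of \eqref{iss} decays exponentially in $t$. Without heat loss no decay is possible, under any control $\qc\ge0$. Indeed, every $h_0$ with values in $[0,1]$ is a stationary solution for the zero source. By \eqref{kato}, $\Psi(t)\ge\int_{\Os}h_0-Q(t)$. Liquid beyond $\Gr$ thus refreezes only as fast as heat is lost, and for $n\ge2$ such liquid can be present in a small perturbation of $\Gr$ with $E(0)=\Er$.
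\end{remark}

The rest of this section proves Theorem~\ref{thm:iss}.

\subsection{Analysis of the closed-loop system}

\begin{lem}\label{lem:equiv}
The closed loop is equivalent to the open loop with
\begin{equation}\label{open}
p(t)=c\int_0^te^{-c(t-\tau)}\qf(\tau)\,d\tau,\qquad \qc(t)=q_0e^{-ct}+\pc(t),\qquad q_0=\frac{c\,(\Er-E(0))}{|\Gc|}.
\end{equation}
In particular it is well posed, $\qc\ge0$, and
\begin{equation}\label{energy}
\Er-E(t)=(\Er-E(0))e^{-ct}+\|p(t)\|_1/c .
\end{equation}
\end{lem}

\begin{proof}
Testing \eqref{pde} with $\tilde\varphi$ turns \eqref{obs} into $\dot p=c(\qf-p)$, $p(0)=0$. Integrating \eqref{law} over $\Gc$ gives $\dot E=-c(E-\Er)-m$, and \eqref{energy} follows. Since $\int_{\Gc}\pc=\|p\|_1$, substitution in \eqref{law} gives \eqref{open}.

Conversely, the flux \eqref{open} is nonnegative and bounded on finite time intervals. The weak solution it generates satisfies \eqref{energy}, \eqref{obs} and \eqref{law}.
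\end{proof}

Let $v_0=\frac12\min\{|\Ol|,|\Os|\}$. Fix $\kappa\in(0,c/2)$ so small that \eqref{Gup} holds and $e^{-2\kappa}\ge1-\sigma(v_0)$. Set $m=0$ for negative times, and define
\[
a(t)=\int_0^te^{-\kappa(t-\tau)}m(\tau)\,d\tau,\qquad b(t)=\int_{t-3}^{t-2}m(\tau)\,d\tau .
\]
The function $a$ will bound the errors from above, and $b$ will bound the restoring force from below. Directly from the definitions,
\begin{equation}\label{ab}
\|p\|_1\le ca,\qquad a\le\frac{\bar m}{\kappa},\qquad \int_0^te^{-2\kappa(t-\tau)}a(\tau)\,d\tau\le\frac{a(t)}{\kappa},\qquad Q-3\bar m\le\int_0^tb\le Q,
\end{equation}
and
\begin{equation}\label{plow}
\int_{t-3}^{t-3/2}\|p(\tau)\|_1\,d\tau\ge(1-e^{-c/2})\,b(t).
\end{equation}
The system is causal. To prove \eqref{iss} at a given time we may therefore set $\qf=0$ after that time and treat $\bar m$ as a constant bound for $m$.

\subsection{Reference trajectory}

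\begin{lem}\label{lem:ref}
There is $m_0\in(0,1]$ such that the following holds if $\bar m\le m_0$. There are uniformly bi-Lipschitz diffeomorphisms $Y_t$ of $\overline\Omega$, and a weak solution $\hat h$ with source $\pc-\qf+\rho$, such that
\begin{align}
&\|\hat h-\hr\|_1\le Ca,\qquad \Big|\int_\Omega\hat h-\Er+\frac{\|p\|_1}{c}\Big|\le Ca^2,\label{ref1}\\
&\|\rho\|_1+\|\rho\|_*\le Ca(a+\delta),\label{ref2}\\
&|\hat\theta(Y_t(x),t)|\ge C^{-1}b(t)\,|d(x)| .\label{ref3}
\end{align}
\end{lem}

\begin{proof}
\emph{Step 1: the interface is held fixed.} Let $u$ solve the heat equations in $\Ol$ and $\Os$, with zero initial value, with $u=0$ on $\Gr$, and with boundary fluxes $\pc$ and $-\qf$. Thus
\[
u=\al\int_0^t\!\!\int_{\Gc}G(t-\tau,\cdot,y)\pc\,dy\,d\tau\ \text{ in }\Ol,\qquad
u=-\as\int_0^t\!\!\int_{\Gf}G(t-\tau,\cdot,y)\qf\,dy\,d\tau\ \text{ in }\Os .
\]
By \eqref{Gup} and \eqref{ab}, the norm $\|u\|_1$ and the $C^2$ norm of $u$ on either side of $\Gr$ in $N$ are at most $Ca$. By \eqref{Glow} and \eqref{plow}, $|u|\ge C^{-1}b|d|$.

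\emph{Step 2: the flux mismatch has a small primitive.} On $\Gr$ let $J=|\nabla u_{\rm l}|-|\nabla u_{\rm s}|$ and
\[
Z(\omega,t)=\int_0^t\Big(\int_{\Gc}K(t-\tau,\omega,y)\pc\,dy-\int_{\Gf}K(t-\tau,\omega,y)\qf\,dy\Big)d\tau .
\]
Differentiation gives $Z_t=B\pc-B\qf-J$. Define $X=-Z-Bp/c$. Since $\dot p=c(\qf-p)$,
\begin{equation}\label{Xdot}
X_t=J-(B\pc-Bp).
\end{equation}
This is where balance is used. By \eqref{BR}, $B\pc-Bp=B(S_\delta-I)Rp$, and $P$ is Lipschitz in $y$. Hence
\begin{equation}\label{defect}
|B\pc-Bp|\le C\delta a .
\end{equation}
By \eqref{Gup} and \eqref{ab}, $\|X\|_{C^2(\Gr)}+\|X_t\|_\infty\le Ca$. Also $\int_{\Gr}Z=\int_\Omega\beta(u)$, so that
\begin{equation}\label{massX}
\int_{\Gr}X+\int_\Omega\beta(u)=-\|p\|_1/c .
\end{equation}

\emph{Step 3: the interface is displaced by $X$.} Extend $X$ to $N$ so that it is constant along normals. Let $\zeta$ be a cutoff supported in the interior of $N$ and equal to $1$ near $\Gr$. Put $\xi=\zeta X\nabla d$ and $Y_t={\rm id}+\xi(\cdot,t)$. For small $m_0$ these maps are uniformly bi-Lipschitz diffeomorphisms. Define $\hat h\circ Y_t=\hr+\beta(u)$. Because $u\ge0$ in $\Ol$ and $u\le0$ in $\Os$, we have $\hat\theta\circ Y_t=u$, and \eqref{ref3} follows.

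The first bound in \eqref{ref1} is immediate. The second follows from \eqref{massX}, since $\det\nabla Y_t=1+\operatorname{div}\xi+O(a^2)$ and $\int_{\Ol}\operatorname{div}\xi=\int_{\Gr}X$.

The residual $\rho=\hat h_t-\Delta\hat\theta$ vanishes outside $N$. Off the surface $Y_t(\Gr)$, the chain rule bounds it by
\[
C\big(|\xi_t||\nabla u|+|\nabla\xi||\nabla^2u|+|\nabla^2\xi||\nabla u|\big)\le Ca^2 .
\]
On that surface it has a density, equal to the normal velocity minus $|\nabla\hat\theta_{\rm l}|-|\nabla\hat\theta_{\rm s}|$. This density is $X_t-J+O(a^2)$, which is $O(\delta a+a^2)$ by \eqref{Xdot} and \eqref{defect}. The trace theorem now gives \eqref{ref2}.
\end{proof}

\subsection{Stability analysis}

The next inequality turns the dissipation in \eqref{mono} into a norm.

\begin{lem}\label{lem:bath}
If $|g|\le1$ and $\varphi\in H^1(\Omega)$, then $\int_\Omega|g\varphi|\le C\big(\int_\Omega|g||d|\big)^{1/2}\|\varphi\|_{H^1}$.
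\end{lem}

\begin{proof}
Outside $N$, use $|g|^2\le|g||d|/d_0$ and the Cauchy--Schwarz inequality. In $N$, consider one normal segment, parametrized by $s\in[-d_0,d_0]$. Since $|g|\le1$, the moment $\int|g||s|\,ds$ is at least $\frac14(\int|g|\,ds)^2$. Also $\sup_s\varphi^2\le C\int(\varphi^2+\varphi_s^2)\,ds$. Combine these two bounds, integrate over $\Gr$, and apply the Cauchy--Schwarz inequality.
\end{proof}

Suppose that $\bar m\le m_0$, and put $\Psi_0=\Psi(0)$ and $\Psi_1=\Psi_0+\sqrt{\Psi_0}$.

We may assume that $\qf=0$ on $[0,1]$. Indeed, by \eqref{open}, deleting this part of the loss changes the source by a measure of total variation at most $2\bar m$ over all time. So it changes $h(t)$ by at most $2\bar m$ in $L^1$, and it changes $Q$ by at most $1$. This affects only the constants in \eqref{iss}.

On $[0,1]$ the only flux is then $q_0e^{-ct}\le C\Psi_0$, and its total mass is at most $\Psi_0$. Lemma~\ref{lem:weak} gives $\Psi\le2\Psi_0$ on $[0,1]$, and Lemma~\ref{lem:maj} gives $\|\theta(1)\|_\infty\le C\Psi_0$. Since $|\chi-\hr|\le1$, it follows that $\|h(1)-\hr\|_2\le C\Psi_1$. Moreover $\hat h(1)=\hr$, because $a(1)=0$.

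Apply Lemma~\ref{lem:weak} to $h_1=h$ and $h_2=\hat h$, and consider the functional
\begin{equation}\label{lyap}
V=\|\nabla w\|_2^2+\|z\|_1^2 .
\end{equation}
We have $V(1)\le C\Psi_1^2$. By \eqref{open}, \eqref{energy}, \eqref{ref1} and \eqref{ref2},
\begin{equation}\label{forcing}
\|f\|_1+\|f\|_*\le C\ell,\quad \ell:=\Psi_0e^{-ct}+a^2+\delta a,\qquad\quad |\bar z|\le C(\Psi_0e^{-ct}+a^2).
\end{equation}

Let $g=(\chi-\hat\chi)\circ Y_t$ and $I=\int_\Omega|g||d|$. We have $|z|\le|\chi-\hat\chi|+C|\vartheta|$. Lemma~\ref{lem:bath}, transported by $Y_t$, therefore bounds both $\|z\|_*$ and $\|z\|_1$, and
\[
V\le C\big(I+\|\vartheta\|_2^2\big).
\]
On the other hand, \eqref{mono} and \eqref{ref3} give $\int z\vartheta\ge C^{-1}bI+\|\vartheta\|_2^2/\alpha^*$. Since $b\le1$, there is $\lambda\in(0,\kappa/2]$ such that
\[
\int_\Omega z\vartheta\ge\lambda bV+\frac{\|\vartheta\|_2^2}{2\alpha^*}.
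\]
So the dissipation of the first term of \eqref{lyap} controls both terms. The second term grows only through the source, by Lemma~\ref{lem:weak}(b). Using \eqref{hm1} and Young's inequality for $\bar z\int\vartheta$, we obtain
\begin{equation}\label{Vdot}
\dot V\le-2\lambda bV+C\ell\sqrt V+C\bar z^2,
\end{equation}
in integrated form between any two times.

Multiply \eqref{Vdot} by $\exp(2\lambda\int_0^tb)$, which is comparable to $e^{2\lambda Q}$ by \eqref{ab}. Integrate, take the supremum over $[1,t]$, and absorb the term with $\sqrt V$. This gives
\begin{equation}\label{gron}
e^{\lambda Q(t)}\sqrt{V(t)}\le C\bigg(\Psi_1+\int_0^te^{\lambda Q}\ell+\Big(\int_0^te^{2\lambda Q}\bar z^2\Big)^{1/2}\bigg).
\end{equation}
Since $\lambda\dot Q\le\kappa/2$, Fubini's theorem yields
\begin{equation}\label{fub}
\int_0^te^{\lambda Q}a\le\frac2\kappa\int_0^te^{\lambda Q}m\le\frac{2}{\kappa\lambda}\,e^{\lambda Q(t)} .
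\end{equation}
Together with $a\le\bar m/\kappa$ and $\int_0^\infty\delta\le1$, this shows that
\[
\int_0^te^{\lambda Q}(a^2+\delta a)\le C\bar m\,e^{\lambda Q(t)},\qquad \int_0^te^{2\lambda Q}a^4\le C\bar m^2e^{2\lambda Q(t)} .
\]
The terms of \eqref{forcing} that contain $\Psi_0e^{-ct}$ contribute at most $C\Psi_0$ to \eqref{gron}, because $\lambda Q(t)\le ct/2$. Hence $\sqrt{V(t)}\le C\Psi_1e^{-\lambda Q(t)}+C\bar m$. Finally $\Psi\le\sqrt V+Ca$ by \eqref{ref1}. This proves \eqref{iss} when $\bar m\le m_0$.

\subsection{Large heat loss}

Let $\bar m>m_0$, and take $T=T_{1/2}$ from Lemma~\ref{lem:relax}. Compare $h$ on $[t,t+T]$ with the solution that starts from $h(t)$ and has zero source. By Lemma~\ref{lem:weak}(b), \eqref{open} and \eqref{energy},
\begin{align*}
\|h(t+T)\|_1&\le\tfrac12\|h(t)\|_1+|E(t)|+C+\int_t^{t+T}(\|\qc\|_1+m)\\
&\le\tfrac12\|h(t)\|_1+C\big(1+\bar m+\Psi_0e^{-ct}\big).
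\end{align*}
On $[0,T]$ we have $\Psi\le2\Psi_0+2T\bar m$. Iteration gives $\Psi(t)\le C\Psi_0e^{-\lambda t}+C(1+\bar m)$, after decreasing $\lambda$ if necessary. Since $1\le\bar m/m_0$, this completes the proof of Theorem~\ref{thm:iss}. \qed

\begin{remark}
Finitely many heating elements give an approximate result. Replace $S_{\delta(t)}$ by averaging over a fixed partition of $\Gc$ into cells of positive area and diameter at most $\delta_0\le1$. Then \eqref{defect} holds with $\delta=\delta_0$. By \eqref{fub}, estimate \eqref{iss} holds with the additional term $C\delta_0$.
\end{remark}

\section{Model Validity and Position of the Front}\label{sec:valid}

An $L^1$ bound does not exclude thin fingers of one phase inside the other. The next theorem excludes them. It gives the analogue of the model validity conditions of \cite{KKK}: the heater never freezes and the cold surface never melts.

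\begin{thm}\label{thm:valid}
In the setting of Theorem~\ref{thm:iss} there are $r_0,\eta_0>0$ with the following property. Let $0<r\le r_0$, and suppose that
\[
\ep:=\Psi(0)+\|\Phi(h_0)\|_\infty+\operatorname*{ess\,sup}_{t\ge0}m(t)\le\eta_0\,r^{n+1}.
\]
Suppose also that $h_0\ge1$ on $\{d<-r\}$ and $h_0\le0$ on $\{d>r\}$. Then for all $t\ge0$,
\[
h(t)\ge1\ \text{ a.e. on }\{d<-5r\},\qquad h(t)\le0\ \text{ a.e. on }\{d>5r\}.
\]
\end{thm}

\begin{proof}
We prove the second inequality by constructing a supersolution.

\emph{Step 1: liquid in the wrong place is barely warm.} Compare $h$ with the closed-loop solution that starts from $\hr$. Lemma~\ref{lem:weak}(b) and Theorem~\ref{thm:iss} give $D\le\Psi\le C\ep\le v_0$ for all time. Thus \eqref{rec} applies at all times.

Put $A(t)=\ep e^{-\kappa t}+a(t)$. Then $\|\qc\|_1\le CA$ and $\dot A\ge-\kappa A$. Iterating \eqref{rec} gives $\|\theta_+\|_1\le CA$. Then \eqref{supb} gives $\sup_{\Os}\theta_+\le CA$ for $t\ge1$. For $t\le1$ the same bound follows from $\theta_+\le v$ with $t_1=0$.

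By \eqref{kato} with $h_2=1$, the function $\theta_+$ is a subsolution of the heat equation in $\Omega$. On $\{d>r\}$ it vanishes initially, so we may extend it there by zero to negative times. At each time it is nonzero on a part of $\Os$ of measure at most $C\ep$. The local maximum principle \cite{Lieberman} on cylinders of radius $r$ gives
\begin{equation}\label{warm}
\theta\le\eta A(t)\quad\text{on }\{2r\le d\le3r\},\qquad \eta:=C\ep r^{-n}\le C\eta_0r .
\end{equation}

\emph{Step 2: the solid cools any nearby front.} Let $s(t)\in[0,d_0/2]$ be Lipschitz with $|\dot s|\le d_0$. Let $U\ge0$ solve $U_t=\as\Delta U$ in $\{d>s(t)\}$, with $U=0$ initially and on $\{d=s(t)\}$, and with $\pa_\nu U=\qf$ on $\Gf$. By parabolic $L^p$ estimates, $\nabla U$ is continuous up to the moving boundary. We claim that
\begin{equation}\label{hopf}
|\nabla U|\ge c_1b(t)\quad\text{on }\{d=s(t)\},
\end{equation}
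where $c_1>0$ does not depend on $s$.

The function $U$ dominates the solution in the fixed domain $\{d>d_0/2\}$. By \eqref{Glow} for that domain, $U\ge c_2b(t)$ on $\{d=d_0\}\times[t-1,t]$ for some $c_2>0$. In the region $s(\tau)\le d\le d_0$, $t-1\le\tau\le t$, consider
\[
c_2b(t)\,e^{-\Lambda d_0}\Big(e^{\Lambda(d-s(t)-d_0(t-\tau))}-1\Big).
\]
For $\Lambda=d_0/\as+\sup_N|\Delta d|$ this is a subsolution in $(x,\tau)$. It is nonpositive for $\tau=t-1$ and for $d=s(\tau)$, and it is at most $c_2b(t)$ for $d=d_0$. So it lies below $U$. At $\tau=t$ this gives \eqref{hopf}.

\emph{Step 3: the barrier.} Choose
\[
s(t)=4r+\sup_{0\le\tau\le t}\int_\tau^tj,\qquad j=\frac{2\eta}{r}A-c_1b .
\]
Then $\dot s\ge j$ and $|\dot s|\le|j|\le C\ep$ almost everywhere. From $\dot a=m-\kappa a$ and \eqref{ab},
\[
\int_\tau^tA\le C\ep+\frac1\kappa\int_\tau^tm,\qquad \int_\tau^tb\ge\int_\tau^tm-C\ep .
\]
For small $\eta_0$ we have $2\eta/(r\kappa)\le c_1$, and hence $4r\le s\le4r+C\ep\le5r$.

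Let $\psi(x)=2x-x^2/4$ on $[0,3]$, continued as a smooth positive function that is constant for $x\ge4$. Define
\[
h^\sharp=1+\frac{\eta A(t)}{\al}\,\psi\Big(\frac{s(t)-d}{r}\Big)\ \text{ for }d<s(t),\qquad h^\sharp=-\frac{U}{\as}\ \text{ for }d>s(t),
\]
and let $\theta^\sharp=\Phi(h^\sharp)$. On $[0,3]$ we have $\psi\le4$, $0\le\psi'\le2$ and $\psi''=-\frac12$. Therefore, in the layer $2r<d<s(t)$,
\[
\theta^\sharp_t-\al\Delta\theta^\sharp\ge\eta A\Big(\frac{\al}{2r^2}-\frac Cr-4\kappa\Big)\ge0,
\]
if $r_0$ is small. On $\{d=s(t)\}$, the source of $h^\sharp$ has density $\dot s-2\eta A/r+|\nabla U|$. This is nonnegative by \eqref{hopf}. So on $\{d>2r\}$ the source of $h^\sharp$ dominates that of $h$, and $h^\sharp(0)\ge0\ge h_0$ there.

Since $\psi\ge1$ on $[1,3]$, \eqref{warm} gives $\theta\le\theta^\sharp$ on $\{2r\le d\le3r\}$. Apply \eqref{kato} with a function $\zeta$ that vanishes on $\{d\le2r\}$ and equals $1$ on $\{d\ge3r\}$. The right-hand side is zero, so $h\le h^\sharp$ on $\{d\ge3r\}$. In particular $h\le0$ on $\{d>5r\}$.

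For the first inequality, apply the same argument to $1-h$ with the phases exchanged. Step 1 then uses Lemma~\ref{lem:maj} for $-\theta$, and Step 2 uses $\qc\ge\pc$ and \eqref{plow}.
\end{proof}

\section{Failure for an Unbalanced Target}\label{sec:fail}

\begin{thm}\label{thm:fail}
Suppose that $\Gr$ is not balanced, and let $q\ge0$ be a smooth function for which Definition~\ref{def:bal} fails. There is $\eta>0$ such that, for every $\ep>0$, every initial state and every control $\qc\ge0$, the solution with $\qf=\ep q$ satisfies
\[
\limsup_{t\to\infty}D(t)\ge\eta .
\]
\end{thm}

The constant $\eta$ does not depend on $\ep$, and the control need not be causal or bounded. The proof shows that time averages of the temperature produce a steady balance. We normalize $\|q\|_1=1$.

\begin{lem}\label{lem:avg}
Let $\qf=\ep q$ and $\qc\ge0$. Suppose that for all $t\ge t_0$ both $\{\theta(t)\le0\}$ and $\{\theta(t)\ge0\}$ have measure at least $v_1>0$. Then a sequence of time averages of $\theta/\ep$ converges in $L^1$ to a solution $H$ of \eqref{neu} with a probability measure $\mu$. Moreover,
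\[
\|H\|_1\le C,\qquad \int_{\Os}H_++\int_{\Ol}H_-\le C\limsup_{t\to\infty}D(t),
\]
where $C$ depends on $v_1$ but not on $\ep$, $h_0$ or $\qc$.
\end{lem}

\begin{proof}
We first show that $\|h(t)\|_1$ is bounded. By \eqref{rec} for $-\theta$, the norm $\|h_-(t)\|_1$ is bounded. Take $\eta=v_1/(2|\Omega|)$ and $T=T_\eta$ in Lemma~\ref{lem:relax}. For $t\ge t_0$, let $\tilde h$ be the solution that starts from $h(t)$ at time $t$ and has zero source. By \eqref{kato}, $\|(\tilde h-h)_+(t+T)\|_1\le T\ep$. Integrate over a set of measure $v_1$ on which $h(t+T)\le1$. This gives
\[
v_1\Big(\frac{E(t)}{|\Omega|}-1\Big)\le\eta\big(E(t)+2\|h_-(t)\|_1\big)+C_\eta+T\ep .
\]
So $E$ is bounded above, and $\|h\|_1$ is bounded.

Let $\langle\cdot\rangle_\tau$ denote the average over $[t_0,t_0+\tau]$. Since $\dot E=\|\qc\|_1-\ep$, we have $\langle\|\qc\|_1\rangle_\tau\to\ep$ as $\tau\to\infty$. Averaging \eqref{rec} and then \eqref{supb}, for both signs, gives
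\[
\limsup_{\tau\to\infty}\Big\langle\|\theta\|_1+\sup_{\Os}\theta_++\sup_{\Ol}\theta_-\Big\rangle_\tau\le C\ep .
\]
The sets $\Os\cap\{\theta>0\}$ and $\Ol\cap\{\theta<0\}$ have measure at most $D(t)$. Hence
\[
\limsup_{\tau\to\infty}\Big\langle\int_{\Os}\theta_++\int_{\Ol}\theta_-\Big\rangle_\tau\le C\ep\limsup_{t\to\infty}D(t).
\]
The function $\langle\theta\rangle_\tau/\ep$ solves \eqref{neu} with $\mu=\langle\qc\rangle_\tau/\ep$, up to an interior source whose $L^1$ norm tends to zero. The Neumann Green operator is compact from measures to $L^1$. We can therefore pass to the limit along a subsequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Suppose that no such $\eta$ exists. Then there are amplitudes, initial states and controls for which $\limsup D$ is arbitrarily small. Lemma~\ref{lem:avg} applies to them with $v_1=\frac12\min\{|\Ol|,|\Os|\}$. It gives solutions $H_j$ of \eqref{neu} with probability measures $\mu_j$, such that $\|H_j\|_1\le C$ and $\int_{\Os}(H_j)_++\int_{\Ol}(H_j)_-\to0$.

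By the same compactness, a subsequence converges to a solution $H$ with some $\mu\ge0$. This limit satisfies $H\ge0$ in $\Ol$ and $H\le0$ in $\Os$. Being harmonic in $\Omega$, it vanishes on $\Gr$. This contradicts the choice of $q$.
\end{proof}

\begin{coro}\label{cor:iff}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] The target $\Gr$ is balanced.
\item[(ii)] Some causal feedback with $\qc\ge0$ achieves \eqref{iss} for all data satisfying Assumptions~\ref{as:data} and \ref{as:set}.
\item[(iii)] For each smooth $q\ge0$, some choice of amplitude $\ep>0$, initial state and control $\qc\ge0$ makes $\limsup_{t\to\infty}D(t)$ as small as desired under the loss $\ep q$.
\end{enumerate}
\end{coro}

\begin{proof}
Theorem~\ref{thm:iss} shows that (i) implies (ii). Taking $h_0=\hr$ shows that (ii) implies (iii). Theorem~\ref{thm:fail} shows that (iii) implies (i).
\end{proof}

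\section{Examples}\label{sec:ex}

\subsection{The slab}

Let $\Omega=(0,L)\times\mathbb T^{n-1}$, with coordinates $(x,y)$, the heater at $x=0$ and the cold surface at $x=L$.

\begin{prop}\label{prop:slab}
The plane $\{x=\sr\}$ is balanced if and only if $\sr\le L/2$. In that case $R$ multiplies the Fourier mode with wave vector $k$ by $\cosh(|k|\sr)/\cosh(|k|(L-\sr))$.
\end{prop}

\begin{proof}
For $q=\cos(k\cdot y)$ with $k\ne0$, the harmonic function that vanishes on $\Gr$ and has flux $-q$ on $\Gf$ is
\[
H=-\frac{\sinh(|k|(x-\sr))}{|k|\cosh(|k|(L-\sr))}\cos(k\cdot y).
\]
Its flux on the heater is $q$ times the stated multiplier. If $\sr>L/2$, the multiplier exceeds $1$. The unique $\mu$ that corresponds to $q=1+\cos(k\cdot y)$ then changes sign.

Let $\sr\le L/2$ and $q\ge0$. Let $H\le0$ solve the mixed problem in $\Os$, with $H=0$ on $\Gr$ and $\pa_\nu H=-q$ on $\Gf$. The harmonic function $-H_x$ is nonnegative on both faces of $\Os$, and hence in $\Os$. Odd reflection in $\Gr$ extends $H$ to $\Omega$, with $\mu=-H_x(2\sr,\cdot)\ge0$.
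\end{proof}

At the midplane, $R$ is the identity, and the heater copies the estimated loss point by point. Beyond the midplane the failure is not a small effect. In a wide slab the front cannot even be kept in a band.

\begin{prop}\label{prop:wide}
Let $L/2<s_-<s_+<L$. Let $q=q(y_1)\ge0$ be smooth, nonzero and supported in $|y_1|\le L$. If the period $W$ is large enough, then for no $\ep>0$ and no $\qc\ge0$ does a solution with $\qf=\ep q$ satisfy $h\ge1$ on $\{x<s_-\}$ and $h\le0$ on $\{x>s_+\}$ for all large $t$.
\end{prop}

\begin{proof}
Otherwise Lemma~\ref{lem:avg} gives a solution $H$ of \eqref{neu} with $\mu\ge0$, such that $H\ge0$ for $x\le s_-$ and $H\le0$ for $x\ge s_+$. Average over $y_2,\dots,y_{n-1}$, write $y=y_1$, and normalize $\int q\,dy=\int d\mu=1$. Constants below do not depend on $W$. Put
\[
k_1=\frac{\pi}{2s_-},\qquad k_2=\frac{\pi}{2(L-s_-)},\qquad\text{so that }k_1<k_2 .
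\]
The function $F(y)=\int_0^{s_-}H\cos(k_1x)\,dx$ satisfies $-F''+k_1^2F=\mu+k_1H(s_-,\cdot)\ge\mu$. Hence $F\ge e^{-k_1W/2}/(2k_1)$ everywhere.

For $x>s_-$, the function $H$ dominates the harmonic function that vanishes at $x=s_-$ and has flux $-q$ at $x=L$. Separation of variables then gives $H\ge-\eta$ for $|y-W/2|\le2L$, where $\eta=Ce^{-k_2W/2}$. In this range $q=0$, so $H$ extends evenly across $x=L$. Thus $H+\eta$ is a nonnegative harmonic function in the half-disc of radius $2L$ centered at $(0,W/2)$. Its value at $(L,W/2)$ is at most $\eta$.

By the Herglotz representation, its integral over the concentric half-disc of radius $3L/2$ is at most $C\eta$. So $\int_{|y-W/2|<L}F\le Ce^{-k_2W/2}$. For large $W$ this contradicts the lower bound on $F$.
\end{proof}

\subsection{Curved interfaces}

\begin{prop}
Let $\Omega=\{r_{\rm c}<|x|<r_{\rm f}\}\subset\mathbb R^n$ be heated on its inner sphere. The sphere $\{|x|=r_*\}$ is balanced if and only if $r_*\le\sqrt{r_{\rm c}r_{\rm f}}$.
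\end{prop}

\begin{proof}
Let $q\ge0$, and let $H\le0$ solve the mixed problem in $\Os$. The harmonic function $x\cdot\nabla H$ is nonpositive on $\pa\Os$, and hence in $\Os$. Suppose that $r_*^2\le r_{\rm c}r_{\rm f}$. The Kelvin reflection
\[
H(x)=-(r_*/|x|)^{n-2}H(r_*^2x/|x|^2)
\]
extends $H$ to $\Omega$. In $\Ol$ it is a product of two nonnegative factors that are nonincreasing in $|x|$. So its flux on $\Gc$ is nonnegative.

For a spherical harmonic $q$ of degree $j$, the radial factor of $H$ is a multiple of $(|x|/r_*)^j-(|x|/r_*)^{2-n-j}$. The ratio of the fluxes on $\Gc$ and $\Gf$ is then at least $C^{-1}(r_*^2/r_{\rm c}r_{\rm f})^j$. If $r_*^2>r_{\rm c}r_{\rm f}$, this ratio is unbounded, which is incompatible with \eqref{BR}.
\end{proof}

\begin{prop}
A balanced target is real analytic. Conversely, if $\Gr$ is real analytic and $\Gf$ is given, then $\Gr$ is balanced for the heater $\Gc=\{d=-l\}$ for all sufficiently small $l>0$.
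\end{prop}

\begin{proof}
Take $q=1$ in Definition~\ref{def:bal}. By Hopf's lemma, $\nabla H\neq0$ on $\Gr$. So $\Gr$ is locally a regular level set of an analytic function.

Conversely, let $q\ge0$ with $\|q\|_1=1$, and let $H$ solve the mixed problem in $\Os$. By \eqref{Gup}, $H$ is bounded on $N\cap\Os$ independently of $q$. By analytic boundary regularity \cite{MN}, harmonic functions that vanish on $\Gr$ and are uniformly bounded on one side continue to a fixed neighborhood of $\Gr$, with uniform $C^2$ bounds. On $\Gr$ we have $-\nabla H\cdot\nabla d=Bq\ge\min P>0$. The flux $-\nabla H\cdot\nabla d$ therefore stays positive on $\{d=-l\}$ for small $l$, uniformly in $q$.
\end{proof}

\section{Conclusions}\label{sec:concl}

In two or more dimensions, with nonnegative distributed heating, an interface can be held against all small heat losses exactly when it is balanced. For a balanced target, the energy feedback of \cite{KKK} with a reflected estimate of the loss gives a linear $L^1$ gain. For any other target, the error does not tend to zero with the amplitude of the loss. The boundary between the two cases is fixed by the geometry, and in a slab it is the midplane.

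The controller uses the full state, and we have not treated output feedback or heaters that can also cool. The exponent $1/(n+1)$ in Theorem~\ref{thm:valid} is not claimed to be optimal. We do not know whether the largest distance of the front from the target also admits a linear bound.

\end{document}
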